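# Optimal Estimation of a Low-rank Topic-Based Cascade Model from Fewer Cascades than Nodes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how accurately the influence and receptivity of the nodes of a hidden network can be estimated from infection times, in the low-rank topic-based model of Yu, Gupta and Kolar (2020). Their main theorem gives local convergence under a Hessian condition that requires more cascades than there are nodes. We replace this condition by explicit assumptions on the network, the sources and the topics, and we determine the minimax rate. Suppose the number of topics is fixed, each topic involves about $s$ nodes, and $n$ cascades started at these nodes are observed for time $T$. A one-pass algorithm started at zero attains relative squared error of order $s/(n\min\{T,\log s\})$, and no estimator does better. Thus $O(s/\log s)$ long cascades give any fixed accuracy, even if only two nodes ever act as sources. When sources are random, receptivity is exponentially easier to learn than influence: $O(\log s)$ cascades determine all normalized receptivities to any fixed accuracy. This is also optimal.

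## 1 Introduction

A rumor, a product or a virus moves through a population along links that are rarely recorded. What remains is usually a *cascade*, the list of times at which individuals were reached. Large cascades are scarce, so it matters how many are needed to learn who spreads what, and who responds to it.

Gomez-Rodriguez et al. (2011) modeled cascades on $p$ nodes through a matrix of transmission rates, and Du et al. (2013) allowed one matrix for each of $K$ topics. Yu et al. (2020) took each of these matrices to be the product of an influence vector and a receptivity vector. They proved that gradient descent with hard thresholding converges linearly to a neighborhood of the truth. Their theorem assumes that the negative log-likelihood is strongly convex in all the transmission rates, and that the initial point is already accurate. The first assumption forces $n\ge K(p-1)$ (Section 2.2). The final error is stated in terms of the gradient at the truth, and its dependence on the size of the network is left open.

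In this paper we give guarantees that need neither assumption and have the optimal dependence on the sample size, the network size and the observation window. Let $s$ be the sparsity of the factors, $T$ the length of the window, and $q$ the probability that the source is a node involved in some topic.

1. A one-pass algorithm started at zero estimates both factors with relative squared error $O\big(s/(nq\min\{T,\log s\})\big)$. The distribution of the sources is unknown and essentially arbitrary (Theorem 1).
2. With random sources, $nq=O(\varepsilon^{-2}\log^2(1/\varepsilon)\log s)$ cascades give every normalized receptivity to accuracy $\varepsilon$. At this sample size the influences cannot be estimated at all when $\varepsilon$ is fixed (Theorem 2).
3. The first bound is minimax optimal, and the second is optimal up to the factor $\log^2(1/\varepsilon)$ (Theorem 3).

The results cover exponential and Rayleigh transmission. They concern new estimators, and their constants depend on $K$.

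### 1.1 Related Work

The closest work is Yu et al. (2020), whose model and loss we use. Yu et al. (2019) analyze the same factorization when noisy adjacency matrices are observed instead of cascades. Later methods for low-rank estimation, such as that of Tong et al. (2021), converge faster but still assume restricted strong convexity for general losses. Yuan et al. (2025) study a mixture of a sparse and a low-rank diffusion network, with error bounds stated through eigenvalues of a population Hessian.

For unstructured networks of degree $d$, Daneshmand et al. (2014) recover the edges from $O(d^3\log p)$ cascades under an incoherence condition. Abrahao et al. (2013) need $O(pd\log p)$ or $\mathrm{poly}(d)\log p$ cascades. In the present model $d$ is of order $s$, so these bounds are superlinear in $s$. Netrapalli and Sanghavi (2012) and Pouget-Abadie and Horel (2015) treat discrete time.

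Mossel and Sridhar (2024) find super-spreaders from a few cascades by detecting the jump in the total infection rate that they cause. Dreveton et al. (2026) find a planted dense subgraph in a similar way. Our influence update also relies on the total rate, in a regime where each single jump is far below the noise. When $K=1$, the order of infection is a Plackett–Luce ranking, for which sharp estimation theory exists (Hajek et al., 2014; Han and Xu, 2023). For mixed topics this reduction fails, because the order depends on the unknown influences.

We use several classical tools: estimating equations for additive hazards (Aalen, 1980), stochastic approximation (Nemirovski et al., 2009), the projection method of Hájek (1968), Legendre kernels (Tsybakov, 2009), and the median trick.

### 1.2 Organization of the Paper

Section 2 recalls the model and the existing guarantee. Section 3 defines the estimators and Section 4 states the results. Section 5 lists some consequences, and Section 6 concludes. The theorems are proved in the Appendix.

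### 1.3 Notation

Nodes are indexed by $i,j$, topics by $k,k'$, and cascades by $\nu$. A matrix $U\in\mathbb R^{p\times K}$ has entries $u_{ik}$, columns $u_k$ and rows $U_i\in\mathbb R^K$, and we write $u_k(I)=\sum_{j\in I}u_{jk}$. The norm $\|\cdot\|$ is Euclidean or Frobenius. The positive constants $c,C$ may change from line to line. All constants depend only on $K$ and on the parameters $r,\kappa,\gamma$ introduced below.

## 2 Background

### 2.1 The Influence-Receptivity Model

***Generating process.*** The parameter is a pair $B^*=[B_1^*,B_2^*]$ of nonnegative $p\times K$ matrices with columns $b_k^1,b_k^2$. A cascade has a source $J$, infected at time $0$, and an observed vector $m$ of topic weights in the probability simplex. Its transmission rates are
$$\alpha_{ji}=\sum_k m_k\,b^1_{jk}\,b^2_{ik},\qquad j\ne i .$$
Each edge $j\to i$ carries an independent delay with hazard $\alpha_{ji}h(t)$, where $h(t)=t^r$ for a fixed $r\geq0$. The exponential model is $r=0$ and the Rayleigh model is $r=1$. We write $H(t)=\int_0^th$. The infection time $t_i$ is the shortest-path distance from $J$ to $i$, and it is observed if $t_i\le T$. The data are $n$ independent and identically distributed cascades.

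***Counting processes.*** For $t>0$ let
$$I_t=\{j:t_j<t\},\qquad N_t=|I_t|,\qquad x_{t,j}=h(t-t_j)1\{j\in I_t\},\qquad Y_i(t)=1\{i\notin I_t\}.$$
Let $\mathcal F_t$ be generated by $(J,m)$ and the infections up to time $t$. The process $Z_i(t)=1\{0<t_i\le t\}$ has intensity $\lambda_i(t)=Y_i(t)\sum_j\alpha_{ji}x_{t,j}$. Put $Z=\sum_iZ_i$ and $R_t=\sum_i\lambda_i(t)$.

We use two standard facts (Andersen et al., 1993, Chapter II). First, for bounded predictable $f_i$, the integrals $\int f_i\,(dZ_i-\lambda_i\,dt)$ are centered and uncorrelated, with variances $\mathbb E\int f_i^2\lambda_i\,dt$. Second, if two models have the same law of $(J,m)$ and intensities $\lambda,\lambda'$, their Kullback–Leibler divergence for one cascade is
$$\mathbb E\sum_i\int_0^T\Big(\lambda_i\log\frac{\lambda_i}{\lambda_i'}-\lambda_i+\lambda_i'\Big)dt\ \le\ \mathbb E\sum_i\int_0^T\frac{(\lambda_i-\lambda_i')^2}{\lambda_i'}\,dt. \tag{1}$$

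### 2.2 The Existing Guarantee

Yu et al. (2020) balance the factors so that $\|b^1_k\|=\|b^2_k\|$ and use the loss $d^2(B,B^*)=\|B-B^*\|^2$. They assume that the Hessian of the negative log-likelihood in the matrices $\Theta_k=b_k^1b_k^{2\top}$ lies between $\mu I$ and $LI$. Given an accurate initial point, they show that $d^2$ decreases geometrically to a multiple of $e_{\rm stat}^2$, where $e_{\rm stat}$ is a restricted norm of the gradient at the truth.

The block of this Hessian for the edges into node $i$ is the sample average of
$$1\{0<t_i\le T\}\,\frac{(m\otimes x_{t_i})(m\otimes x_{t_i})^\top}{\lambda_i(t_i)^2}.$$
Its rank is at most $n$, and it vanishes if row $i$ of $B_2^*$ is zero. Even when imposed only at the true parameter, their assumption therefore requires $n\ge K(p-1)$ and that every node be receptive.

## 3 Estimation

### 3.1 Reparameterization

Let $s$ bound the number of nonzero entries in each column of $B^*$. Write
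$$\Theta_k^*=u_kv_k^\top/s,\qquad \|v_k\|_1=s .$$
The matrix $V$ contains the *normalized receptivities*. The balanced factors are
$$b_k^1=\Big(\frac{\|v_k\|}{s\|u_k\|}\Big)^{1/2}u_k,\qquad b_k^2=\Big(\frac{\|u_k\|}{s\|v_k\|}\Big)^{1/2}v_k, \tag{2}$$
where both are set to zero if $u_k$ or $v_k$ vanishes. Define $\phi_t\in\mathbb R^K$ by $\phi_{t,k}=m_k\,u_k^\top x_t$. Then
$$\lambda_i(t)=\frac{Y_i(t)\,\phi_t^\top V_i}{s},\qquad R_t=\sum_k\phi_{t,k}\Big(1-\frac{v_k(I_t)}{s}\Big). \tag{3}$$
While a cascade is small, $R_t$ is linear in $U$ and hardly depends on $V$. This is why no initialization will be needed.

### 3.2 Parameter Estimation

We read a cascade only while it keeps growing. Let $\sigma_b$ be the time of the $2^b$-th infection, counting the source as the first, and call $(\sigma_b,\sigma_{b+1}]$ *epoch* $b$. For $D>0$ define the stopping time
$$\tau_D=\sigma_b+D,\qquad\text{where $b$ is the first epoch longer than $D$}.$$
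Put $T_0=\min\{T,c_0\log s\}$ and $\tau=\min\{\tau_D,T_0\}$. The constants $D$ and $c_0$ are fixed in Appendix A.1.

Given estimates $(\hat U,\hat V)$, define $\hat\phi_t$, $\hat\lambda_i$ and $\hat R_t$ by substituting them into $\phi_t$ and the two formulas in (3). We do not normalize $\hat V$, so $\hat R_t$ need not equal $\sum_i\hat\lambda_i(t)$. One cascade yields two $p\times K$ matrices, the second given by its rows:
$$G_1=\int_0^\tau\frac{x_tm^\top}{N_t}\big(\hat R_t\,dt-dZ(t)\big),\qquad (G_2)_i=\int_0^\tau\frac{\hat\phi_t}{N_t^2}\big(\hat\lambda_i(t)\,dt-dZ_i(t)\big).$$

> **Algorithm 1.** Set $\hat U=\hat V=0$. For $\nu=0,\dots,n-1$, compute $G_1,G_2$ from the next cascade and update
> $$\hat U\leftarrow\Pi(\hat U-\eta_\nu G_1),\qquad \hat V\leftarrow\Pi(\hat V-\eta_\nu G_2),$$
> where $\Pi$ clips every entry to $[0,\kappa]$. Return the matrix $\hat B$ obtained from $(\hat U,\hat V)$ by (2).

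For integer $r$ the integrands are piecewise polynomial, so each step can be computed exactly in polynomial time.

### 3.3 Estimating Receptivity Alone

By (3), $V_i$ solves a linear system whose coefficients are linear functionals of $U$. A very noisy estimate of $U$ is enough for these functionals, provided that it is nearly unbiased. To build one, let $P_l$ be the Legendre polynomials and set
$$\psi(y)=\sum_{l<d}(2l+1)P_l(1-2y)\ \ \text{ for }y\in[0,1],\qquad \psi(y)=0\ \ \text{ for }y\in(1,\infty].$$
Then $\int\psi^2=d^2$, and $\int\psi f=f(0)$ for every polynomial $f$ of degree less than $d$.

Let $\pi$ be the law of the source and $t_+$ the first infection time after $0$. Let $\tau'$ be the minimum of $\tau_D$, $T$ and the time of the $L$-th infection, where $L=\lfloor c_2s\rfloor$ for a small constant $c_2$. The set $\mathcal D_k$ of topic vectors dominated by topic $k$ is defined in Section 4.

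> **Algorithm 2.** Split the data into $n_0$ batches, each with two halves of $n_1$ cascades. In each batch do the following.
> 1. From the first half compute
> $$\tilde U_j=\Big(\sum_\nu m^\nu m^{\nu\top}\Big)^{-1}\sum_{\nu:\,J^\nu=j}\frac{\psi(H(t_+^\nu))}{\pi_j}\,m^\nu .$$
> 2. For every node $i$, obtain $y_i\in\mathbb R^K$ and $M_i(\tilde U)\in\mathbb R^{K\times K}$ by summing over the second half:
> $$y_{ik}=\sum_\nu1\{m^\nu\in\mathcal D_k\}Z_i^\nu(\tau'_\nu),\qquad M_i(\tilde U)_{kk'}=\sum_\nu\frac{1\{m^\nu\in\mathcal D_k\}\,m^\nu_{k'}}{s}\int_0^{\tau'_\nu}Y_i^\nu(t)\,\tilde u_{k'}^\top x^\nu_t\,dt .$$
> 3. Form $M_i(\tilde U)^{-1}y_i$.
>
> Return the entrywise median $\check V_i$ over the batches. The inverse of a singular matrix is read as zero.

## 4 Theoretical Results

Let $S$ be the set of *active* nodes, those with a nonzero row in $U$ or $V$. The first assumption concerns the network.

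**Assumption 1.** *Every column of $U$ and $V$ has at most $s$ nonzero entries, and for some $\kappa\ge2$:*

*(a) all entries of $U$ and $V$ lie in $[0,\kappa]$;*

*(b) $\max_kv_{ik}\ge1/\kappa$ for every $i\in S$;*

*(c) $u_k^\top v_{k'}\ge s/\kappa$ for all $k,k'$.*

These conditions fix the unit of time, so that a typical node transmits after a delay of order one. A change of unit does not affect the relative error $d^2/\|B^*\|^2$. Part (b) says that every active node can be infected, and it gives $|S|\le Ks$. Part (c) says that the audience of each topic has some influence on each topic. It holds with high probability when the supports are drawn at random among $O(s)$ nodes, as in the main simulation of Yu et al. (2020). The columns need not be linearly independent.

Put $a=1/(4\kappa)$ and $\theta=1/(32\kappa^2)$. Call node $j$ *influential* if $\max_ku_{jk}\ge a$. By (a) and (c), at least $s/(2\kappa^3)$ nodes are influential. For $\gamma>0$ let
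$$\mathcal D_k=\{m:\ m_k\ge1-\theta,\ \min\nolimits_{k'}m_{k'}\ge\gamma\}.$$

**Assumption 2.** *The probability $q=\mathbb P(J\in S)$ is positive, and for some $\gamma>0$:*

*(a) $\mathbb P(J\text{ is influential},\,J\ne i\mid J\in S)\ge\gamma$ for every node $i$;*

*(b) $\mathbb P(m\in\mathcal D_k\mid J)\ge\gamma$ on $\{J\in S\}$ for every topic $k$.*

Part (a) holds for uniform sources, where $q\asymp s/p$. It also holds if the source is chosen at random from just two influential nodes, where $q=1$. One source would not do, since a node that is always the source is never at risk. Part (b) holds, for small enough $\gamma$, if $m$ is independent of $J$ and has a fixed law with full support, such as any Dirichlet law. The algorithms are tuned using $s,q,\kappa,\gamma$. They do not know $S$.

**Theorem 1.** *There are constants $c_1,\eta_0,C$ such that the following holds. Suppose that Assumptions 1 and 2 hold and $\min\{s,T\}\ge C$. Put $\alpha=c_1qT_0/s$. With a constant step size $\eta\le\eta_0$, Algorithm 1 satisfies*
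$$\frac{\mathbb E\,d^2(\hat B,B^*)}{\|B^*\|^2}\le C\big[(1-\alpha\eta)^n+\eta\big].$$
*With step sizes $\eta_\nu=(\eta_0^{-1}+\alpha\nu/2)^{-1}$ it satisfies, for every $n$,*
$$\frac{\mathbb E\,d^2(\hat B,B^*)}{\|B^*\|^2}\le\frac{Cs}{s+nq\min\{T,\log s\}}. \tag{4}$$

The first bound has the same form as the theorem of Yu et al. (2020), a geometric term plus a noise term, but it holds from the zero matrix. The second shows that $nq=O(s/(\varepsilon^2\log s))$ long cascades give relative error $\varepsilon$. For fixed $\varepsilon$ and growing $s$, this is $n=o(p)$ for both source distributions above.

The intuition for the logarithm is as follows. While a cascade grows from $l$ to $2l$ nodes, it reveals their total influence up to an error of order $\sqrt l$. The random choice of these nodes changes the total by the same order. Each doubling is therefore worth one linear measurement of $U$, and about $\min\{T,\log s\}$ doublings are observed.

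The next result needs random sources.

**Assumption 3.** *The source is independent of $m$, and its law $\pi$ is known and satisfies $\pi_j\ge\gamma q/s$ whenever $U_j\ne0$.*

Uniform sources satisfy this bound when $\gamma\le1/K$.

**Theorem 2.** *Suppose that Assumptions 1–3 hold, $s\ge C$ and $T\ge C\log s$. Let $C/s\le\varepsilon\le1/2$ and $0<\beta<1$. If*
$$nq\ge C\,\varepsilon^{-2}\log^2(1/\varepsilon)\log(s/\beta),$$
*then Algorithm 2, with $n_0=\lceil8\log(Ks/\beta)\rceil$ and a suitable $d\asymp\log(1/\varepsilon)$, satisfies $\max_{i,k}|\check v_{ik}-v_{ik}|\le\varepsilon$ with probability at least $1-\beta$.*

The last theorem gives lower bounds that hold for every distribution of sources and topics.

**Theorem 3.** *Let $\min\{s,T\}\ge C$. Fix a set $S$ of $s$ nodes and any law of $(J,m)$ with $\mathbb P(J\in S)=q$. Let $\mathcal P$ be the class of networks that satisfy Assumption 1 with active set $S$ and in which every active node is influential. Then*
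$$\inf_{\hat B}\sup_{\mathcal P}\frac{\mathbb E\,d^2(\hat B,B^*)}{\|B^*\|^2}\ge\frac{cs}{s+nq\min\{T,\log s\}}.$$
*Moreover, if $\varepsilon\le1/6$ and $nq\le c\,\varepsilon^{-2}\log s$, then*
$$\inf_{\check V}\sup_{\mathcal P}\mathbb P\big(\max_{i,k}|\check v_{ik}-v_{ik}|>\varepsilon\big)\ge\tfrac12 .$$

The first bound is proved with $V$ known. The gap between the $s/\log s$ cascades needed for influence and the $\log s$ needed for receptivity is therefore a property of the model.

## 5 Some Variants and Extensions

***Sparse estimates.*** Algorithm 1 never gives a nonzero value to an inactive node (Appendix A.3). One may also keep only the $s$ largest entries of each column of $\hat B$. This is a projection onto a set containing $B^*$, so it at most doubles $d(\hat B,B^*)$.

***Recovering the audience of each topic.*** Suppose that the nonzero entries of $V$ are at least $1/\kappa$. Apply Theorem 2 with $\varepsilon=1/(3\kappa)$ and threshold at $1/(2\kappa)$. This recovers the support of $B_2^*$ exactly, with probability $1-\beta$, from $nq=O(\log(s/\beta))$ cascades.

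## 6 Conclusion

For a fixed number of topics, the minimax relative squared error in the influence-receptivity model is of order $s/(s+nq\min\{T,\log s\})$, and one pass over the data attains it. With random sources, receptivity alone needs only logarithmically many cascades.

We have not optimized the dependence on $K$, $\kappa$ and $\gamma$. Our assumptions are not implied by the Hessian condition that they replace. In particular, they exclude topics with disjoint communities. We also do not know whether Theorem 2 holds for arbitrary sources, or without the factor $\log^2(1/\varepsilon)$.

## Appendix A. Technical Proofs

We let cascades continue past time $T$, although the estimators never use that part. Throughout, $s$ and $T$ exceed a sufficiently large constant.

### A.1 Growth of a Cascade

In A.1 and A.2, all probabilities are conditional on $(J,m)$, with $J\in S$. We call $(J,m)$ *live* if $J$ is influential and $\min_km_k\ge\gamma$.

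**Lemma 1.** *For $0<t\le\tau_D$ we have $N_t\ge2^{t/D-1}$. With $C$ depending only on $D$ and $r$, we also have:*

*(i) $\sum_{j\in I_t}(1+t-t_j)^{2r}\le CN_t$, and so $\|x_t\|_1\le CN_t$ and $\|x_t\|^2\le CN_t$;*

*(ii) $\int_0^tN_y\,dy\le CN_t$, $\ \int_0^tN_y^{1/2}dy\le CN_t^{1/2}$, and $\int_t^{\tau_D}N_y^{-1}dy\le C/N_t$;*

*(iii) the matrix $\int_0^{\tau_D}x_tx_t^\top N_t^{-1}dt$ has operator norm at most $C$.*

*Proof.* In epoch $b$ we have $2^b\le N_t<2^{b+1}$, and each epoch occupies time at most $D$ before $\tau_D$. This gives the first claim, and (ii) follows by summing geometric series.

Let group $b'$ consist of the nodes whose rank in the order of infection lies in $[2^{b'},2^{b'+1})$. During epoch $b$ and before $\tau_D$, such a node has age $t-t_j\le D(b-b'+1)$. Summing over $b'\le b$ gives (i).

For (iii), take $z\in\mathbb R^p$ and let $z^{(b')}$ be its restriction to group $b'$. By Cauchy–Schwarz within each group,
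$$\int_0^{\tau_D}\frac{(z^\top x_t)^2}{N_t}dt\le C\sum_b\Big(\sum_{b'\le b}(b-b'+1)^r\,2^{-(b-b')/2}\|z^{(b')}\|\Big)^2\le C\|z\|^2 .$$
The last step is Young's convolution inequality. ∎

Let $L_*$ be the largest power of two not exceeding $s/(2\kappa^3)$. Let $\sigma_*$ be the time of the $L_*$-th infection, and $D_*$ the largest length of an epoch before $\sigma_*$. Let $I_{(l)}$ be the set of the first $l$ infected nodes, and define
$$\Lambda=\max_k\max_{l\le L_*}\big(al-u_k(I_{(l)})\big)_+,$$
where $l$ ranges over the sizes that the cascade attains.

The entries of $x_t$ are nonincreasing in the order of infection. Hence $x_t$ is a nonnegative combination of the indicators of the sets $I_{(l)}$, $l\le N_t$, with total weight $t^r$. It follows that
$$u_k^\top x_t\ge a\|x_t\|_1-\Lambda t^r\qquad\text{whenever }N_t\le L_*. \tag{5}$$

**Lemma 2.** *For every $(J,m)$ and $y\ge0$, $\mathbb P(\Lambda>1+y)\le Ke^{-y/\kappa}$. If $(J,m)$ is live, then $\mathbb P(D_*>1+y)\le Ce^{-c\sqrt y}$.*

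*Proof.* Suppose that the infected set $I$ has at most $L_*$ nodes, and condition on the past and on the time of the next infection. By (3), the next node $i$ is drawn from a mixture of the laws proportional to $v_{k'}$ on $I^c$. So $u_{ik}\in[0,\kappa]$ has conditional mean at least $(s/\kappa-\kappa^2L_*)/s\ge2a$.

Since $e^{-x}\le1-x/2$ on $[0,1]$, the conditional mean of $e^{(a-u_{ik})/\kappa}$ is at most one. The first claim follows from the maximal inequality for nonnegative supermartingales and a union bound over $k$. The source contributes at most $a\le1$ to $\Lambda$.

Now let $(J,m)$ be live and $2^{b+1}\le L_*$. During epoch $b$ we have $v_k(I_t)\le s/2$. After time $\sigma_b+1$, the total rate in this epoch is therefore at least
$$\rho_b=\tfrac12\sum_km_ku_k(I_{(2^b)})\ \ge\ \tfrac12\max\{\gamma a,\ a2^b-\Lambda\}.$$
The variable $\rho_b$ is $\mathcal F_{\sigma_b}$-measurable, and the epoch ends after $2^b$ infections. Hence
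$$\mathbb P(\sigma_{b+1}-\sigma_b>1+y\mid\mathcal F_{\sigma_b})\le\mathbb P\big(\mathrm{Poisson}(\rho_by)<2^b\mid\rho_b\big)\le\exp(2^b-\rho_by/2).$$
If $y\ge1$ and $\Lambda\le\sqrt y$, then $\rho_b\ge c2^b/\sqrt y$ for all $b$. Thus
$$\mathbb P(D_*>1+y)\le\mathbb P(\Lambda>\sqrt y)+\sum_{b\ge0}\exp\big(-2^b(c\sqrt y-1)\big).$$
This proves the claim for large $y$, and enlarging $C$ covers the remaining $y$. ∎

***Choice of constants.*** Fix $D\ge2$ so that the event $\mathcal G=\{\Lambda\le D,\ D_*\le D-1\}$ has probability at least $3/4$ for every live pair.

By Lemma 1, $R_t\le C_1N_t$ for $t\le\tau_D$. Let $\bar N_t$ count the nodes infected in $[0,t\wedge\tau_D]$. The process $\bar N_t^2$ has drift at most $3C_1\bar N_t^2$, so Gronwall's inequality gives
$$\mathbb E[\bar N_t^2\mid\mathcal F_{t'}]\le e^{3C_1(t-t')}\bar N_{t'}^2\qquad(t'\le t). \tag{6}$$
Fix $c_0=1/(6C_1)$. Then $\mathbb E\bar N_{T_0}^2\le\sqrt s$.

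Define the $\mathcal F_t$-measurable event
$$\mathcal A_t=\big\{t\le\tau_{D-1},\ \ N_t\le\sqrt s,\ \ \min\nolimits_ku_k(I_t)\ge aN_t/2\big\}.$$
Since $\tau_D\ge\tau_{D-1}+1$, we have $t+1\le\tau_D$ on $\mathcal A_t$.

**Lemma 3.** *There is a constant $t_0\ge1$ with the following property. If $(J,m)$ is live and $i\ne J$, there is an event $\mathcal E_i$ of probability at least $1/2$ on which $\tau=T_0<t_i$ and, for all $t\in[t_0,T_0]$, the event $\mathcal A_t$ occurs and $\min_ku_k^\top x_t\ge a\|x_t\|_1/2$.*

*Proof.* Take $\mathcal E_i=\mathcal G\cap\{\bar N_{T_0}\le\sqrt s\}\cap\{t_i>\tau\}$. The second event fails with probability at most $s^{-1/2}$. By Lemma 1, the third fails with probability
$$\mathbb E\int_0^\tau\lambda_i\,dt\le C\,\mathbb E\bar N_{T_0}/s\le Cs^{-3/4}.$$
Hence $\mathbb P(\mathcal E_i)\ge1/2$.

Since $\sqrt s<L_*$, on $\mathcal E_i$ we have $\tau<\sigma_*\le\tau_{D-1}$, and so $\tau=T_0$. For $1<t\le T_0$, Lemma 1 gives $\min\{N_t,\|x_t\|_1\}\ge N_{t-1}\ge2^{(t-1)/D-1}$. The remaining claims follow, for large $t_0$, from $u_k(I_t)\ge aN_t-D$ and (5). ∎

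### A.2 A Lower Bound on Fluctuations

The next lemma takes the place of the Hessian assumption.

**Lemma 4.** *Let $\epsilon_0=2^{-r-3}/(K\kappa^2)$ and $t=t'+\epsilon_0$, where $t'>0$ is fixed. If $\min_km_k\ge\gamma$, then on $\mathcal A_{t'}$, for every $z\in\mathbb R^p$,*
$$\mathbb E\Big[\frac{(z^\top x_t)^2}{N_t}\,\Big|\,\mathcal F_{t'}\Big]\ge\frac cs\sum_{i\in S\setminus I_{t'}}z_i^2 .$$

*Proof.* Condition on $\mathcal F_{t'}$. Almost surely no infection occurs at time $t'$. Write $l=N_{t'}$ and $O=S\setminus I_{t'}$.

For $i\in O$, let $t'+\xi_i$ be the first time at which a node of $I_{t'}$ transmits directly to $i$. The $\xi_i$ are independent of one another and of the delays on the edges inside $O$, which keep their original laws. If $\operatorname{dist}$ is the shortest-path distance inside $O$, then
$$t_j-t'=\min_{i\in O}\big(\xi_i+\operatorname{dist}(i,j)\big),\qquad j\in O.$$
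Each edge has delay at most $\epsilon_0$ with probability at most $\kappa^2\epsilon_0/s$. Summing over self-avoiding paths gives, for $i\ne j$,
$$\mathbb P\big(\operatorname{dist}(i,j)\le\epsilon_0\big)\le\sum_{\ell\ge1}(Ks)^{\ell-1}\Big(\frac{\kappa^2\epsilon_0}{s}\Big)^\ell\le\frac{2^{-r-2}}{Ks}. \tag{7}$$

Let $\zeta_i=1\{\xi_i\le\epsilon_0/2\}$ and $\zeta_i'=1\{\xi_i\le\epsilon_0\}$, with means $p_i$ and $p_i'$. By Assumption 1(b) and the definition of $\mathcal A_{t'}$, the hazard of $\xi_i$ at $y\le\epsilon_0$ is at least $\gamma al\,h(y)/(2\kappa s)$. By Lemma 1(i) it is at most $Cl/s$. Hence
$$cl/s\le p_i\le p_i'\le Cl/s\le Cs^{-1/2}.$$

We test $z^\top x_t$ against the sum of independent centered variables
$$W=\sum_{i\in O}W_i,\qquad W_i=\frac{z_i(\zeta_i-p_i)}{p_i(1-p_i)}.$$
It satisfies $\mathbb EW^2\le C(s/l)\|z_O\|^2$.

*Correlation with $W$.* The coordinates of $x_t$ outside $O$ are deterministic. So $\mathbb E[W\,z^\top x_t]=z_O^\top\Gamma z_O$, where
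$$\Gamma_{ij}=\mathbb E[x_{t,j}\mid\zeta_i=1]-\mathbb E[x_{t,j}\mid\zeta_i=0].$$
For $j\in O$ we have $0\le x_{t,j}\le h(\epsilon_0)$, and changing $\xi_i$ alone can change $x_{t,j}$ only if $\operatorname{dist}(i,j)\le\epsilon_0$. By (7), the off-diagonal part of $\Gamma$ has operator norm at most $2^{-r-2}h(\epsilon_0)$.

If $\zeta_i=1$, then $x_{t,i}\ge h(\epsilon_0/2)=2^{-r}h(\epsilon_0)$. Also $\mathbb P(t_i\le t)\le2\max_jp_j'$ by (7). Therefore $\Gamma_{ii}\ge(2^{-r}-Cs^{-1/2})h(\epsilon_0)$, and
$$\mathbb E[W\,z^\top x_t]\ge2^{-r-1}h(\epsilon_0)\|z_O\|^2 .$$

*Weighted second moment of $W$.* We have $N_t\le l+\sum_i\zeta_i'\,\#\{j:\operatorname{dist}(i,j)\le\epsilon_0\}$. The cardinalities are independent of $(\xi_i)_{i\in O}$, and by (7) their means are at most $2$. Independence also gives $\mathbb E[W^2\zeta_i']\le\mathbb EW_i^2+p_i'\,\mathbb EW^2$. Thus
$$\mathbb E[W^2N_t]\le\Big(l+2+2\sum_ip_i'\Big)\mathbb EW^2\le Cs\|z_O\|^2 .$$

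By Cauchy–Schwarz, $(\mathbb E[W\,z^\top x_t])^2\le\mathbb E[W^2N_t]\;\mathbb E[(z^\top x_t)^2/N_t]$. The lemma follows. ∎

### A.3 Proof of Theorem 1

We first check by induction that the rows of $\hat U$ and $\hat V$ outside $S$ stay zero. If $J\in S$, only nodes of $S$ are infected, so those rows of $G_1$ and $G_2$ vanish. If $J\notin S$, no other node is infected and $\hat\phi_t=0$, so the iterate does not move.

Fix a current iterate. Let $\Delta_1=\hat U-U$ and $\Delta_2=\hat V-V$, with rows $\delta_i$ and $e_i$, and put $\Phi=\|\Delta_1\|^2+\|\Delta_2\|^2\le Cs$. In Steps 1–3, expectations are over one new cascade conditioned on $J\in S$. We may assume $T_0\ge2(t_0+1)$. Define
$$Q=\mathbb E\int_0^\tau\frac{(x_t^\top\Delta_1m)^2}{N_t}\,dt .$$

**Step 1: curvature.** We show that
$$Q\ge\frac{cT_0}{s}\|\Delta_1\|^2\qquad\text{and}\qquad Q\ge c\,\mathbb E\|\delta_J\|^2. \tag{8}$$
If $k$ maximizes $|\delta_{ik}|$ and $m\in\mathcal D_k$, then $|\delta_i^\top m|\ge(1-2\theta)\|\delta_i\|_\infty$. By Assumption 2(b),
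$$\mathbb E\big[(\delta_i^\top m)^2\,1\{\min\nolimits_km_k\ge\gamma\}\mid J\big]\ge c\|\delta_i\|^2. \tag{9}$$

Let $t\in[t_0+1,T_0]$ and $t'=t-\epsilon_0$. On $\mathcal A_{t'}$ we have $t\le\tau$. Apply Lemma 4 with $z=\Delta_1m$, then Lemma 3, then (9) and Assumption 2(a):
$$\mathbb E\Big[1\{t\le\tau\}\frac{(x_t^\top\Delta_1m)^2}{N_t}\Big]\ge\frac cs\sum_{i\in S}\mathbb E\big[(\delta_i^\top m)^2\,1\{\text{live},\ \mathcal A_{t'},\ i\notin I_{t'}\}\big]\ge\frac cs\|\Delta_1\|^2 .$$
Integrating over $t$ proves the first bound.

Given $(J,m)$, with probability at least $e^{-\kappa}$ only the source is infected by time $1$. Since $\tau\ge1$, we get $Q\ge e^{-\kappa}\,\mathbb E(\delta_J^\top m)^2\int_0^1h^2$. The second bound now follows from (9).

**Step 2: the influence update.** Write $\hat R_t-R_t=x_t^\top\Delta_1m+\omega_t$, where
$$\omega_t=-\frac1s\sum_k\Big[(\hat\phi_{t,k}-\phi_{t,k})\,\hat v_k(I_t)+\phi_{t,k}\big(\hat v_k(I_t)-v_k(I_t)\big)\Big].$$
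For $t\le\tau$, Lemma 1(i) and Cauchy–Schwarz give $|\omega_t|\le CN_t^{3/2}\sqrt\Phi/s$. Since $\mathbb E\bar N_{T_0}^2\le\sqrt s$,
$$\mathbb E\int_0^\tau\frac{\omega_t^2}{N_t}\,dt\le CT_0s^{-3/2}\Phi .$$

Decompose
$$G_1=\int_0^\tau\frac{x_tm^\top}{N_t}(\hat R_t-R_t)\,dt-\int_0^\tau\frac{x_tm^\top}{N_t}(dZ-R_t\,dt).$$
By Lemma 1(iii) and Cauchy–Schwarz, the squared norm of the first term is at most $C\int_0^\tau(\hat R_t-R_t)^2N_t^{-1}dt$. The second term is centered, and its second moment is at most $\mathbb E\int_0^\tau\|x_t\|^2R_tN_t^{-2}dt\le CT_0$. Hence
$$\mathbb E\langle\Delta_1,G_1\rangle\ge\tfrac12Q-CT_0s^{-3/2}\Phi,\qquad \mathbb E\|G_1\|^2\le C(Q+T_0). \tag{10}$$

**Step 3: the receptivity update.** Decompose $G_2$ in the same way. The drift of each row in $S$ has norm at most $CT_0/s$. The martingale part has second moment $\mathbb E\int_0^\tau\|\hat\phi_t\|^2R_tN_t^{-4}dt\le CT_0$. So $\mathbb E\|G_2\|^2\le CT_0$.

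Next,
$$\mathbb E\langle\Delta_2,G_2\rangle=\frac1s\sum_{i\in S}\mathbb E\int_0^\tau\frac{Y_i}{N_t^2}\,(\hat\phi_t^\top e_i)\,(\hat\phi_t^\top\hat V_i-\phi_t^\top V_i)\,dt .$$
Each of the two factors in parentheses differs from $\phi_t^\top e_i$ by at most $\kappa\|\hat\phi_t-\phi_t\|_1$. Their product is therefore at least
$$\tfrac12(\phi_t^\top e_i)^2-3\kappa^2\|\hat\phi_t-\phi_t\|_1^2 .$$

*The positive term.* Fix $i\in S$ and $t\in[t_0,T_0]$, and let $k$ maximize $|e_{ik}|$. With probability at least $\gamma^2$, the source is influential, $J\neq i$ and $m\in\mathcal D_k$. In that case, on $\mathcal E_i$,
$$|\phi_t^\top e_i|\ge\Big(\frac{(1-\theta)a}2-\theta\kappa\Big)\|x_t\|_1\|e_i\|_\infty\ge\frac{\|x_t\|_1\|e_i\|_\infty}{32\kappa}.$$
By (6) and Markov's inequality, $\bar N_t\le C\bar N_{t-1}$ with probability at least $3/4$. On $\mathcal E_i$ we have $\|x_t\|_1\ge\bar N_{t-1}$ and $N_t\le\bar N_t$. So, with probability at least $1/4$, the event $\mathcal E_i$ occurs and $\|x_t\|_1\ge cN_t$. The positive term therefore contributes at least $cT_0\|\Delta_2\|^2/s$.

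*The negative term.* By Lemma 1(i), $\|\hat\phi_t-\phi_t\|_1^2\le CN_t\sum_{j\in I_t}\|\delta_j\|^2$. Conditionally on $J\ne j$, Lemma 1(ii) gives
$$\mathbb E\int_0^\tau\frac{1\{j\in I_t\}}{N_t}\,dt\le C\,\mathbb E\int_0^\tau\frac{dZ_j(t)}{N_t}=C\,\mathbb E\int_0^\tau\frac{\lambda_j(t)}{N_t}\,dt\le\frac{CT_0}s .$$
For $j=J$ the integral on the left is at most $C$. Since $|S|\le Ks$, the negative term is at most $C\big(T_0\|\Delta_1\|^2/s+\mathbb E\|\delta_J\|^2\big)$ in absolute value. By (8), this is at most $C_2Q$ for a constant $C_2\ge1$. Thus
$$\mathbb E\langle\Delta_2,G_2\rangle\ge\frac{cT_0}s\|\Delta_2\|^2-C_2Q,\qquad\mathbb E\|G_2\|^2\le CT_0. \tag{11}$$

**Step 4: contraction.** Let $w=1/(8C_2)$ and $\Psi=\|\Delta_1\|^2+w\|\Delta_2\|^2$. Clipping does not increase either distance. By (10) and (11), a step of size $\eta$ gives
$$\mathbb E\Psi^+\le\Psi-\big(\tfrac34\eta-C\eta^2\big)Q-\frac{c\eta wT_0}s\|\Delta_2\|^2+C\eta T_0s^{-3/2}\Phi+C\eta^2T_0 .$$
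Choose $\eta_0$ so that $\tfrac34\eta-C\eta^2\ge\eta/2$ for $\eta\le\eta_0$, and apply (8). For large $s$ the term in $\Phi$ is absorbed, so
$$\mathbb E\Psi^+\le(1-c_1\eta T_0/s)\Psi+C\eta^2T_0 .$$
We take $c_1$ small enough that $\alpha\eta_0\le1$.

Now remove the conditioning on $J\in S$. The mean $\Psi_\nu$ of $\Psi$ after $\nu$ steps satisfies
$$\Psi_{\nu+1}\le(1-\alpha\eta_\nu)\Psi_\nu+Cs\,\alpha\eta_\nu^2,\qquad\Psi_0\le Cs .$$
For a constant step this gives $\Psi_n\le Cs[(1-\alpha\eta)^n+\eta]$.

The decreasing steps equal $2/(\alpha(\nu+\nu_*))$, where $\nu_*=2/(\alpha\eta_0)\ge2$. Since $(1-2/y)/y+1/y^2\le1/(y+1)$, induction gives
$$\Psi_n\le\frac{Cs}{\alpha(n+\nu_*)}\le\frac{Cs}{1+\alpha n}.$$

**Step 5: balanced factors.** By Assumption 1, the norms of $u_k/\sqrt s$ and $v_k/\sqrt s$ lie in $[\kappa^{-2},\kappa]$. Hence $\|B^*\|^2\asymp1$. As a function of $(U,V)/\sqrt s$, the map (2) is $C$-Lipschitz within distance $\kappa^{-2}/2$ of the truth. Outside that ball we use $\|\hat B\|\le C$. In both cases $d^2(\hat B,B^*)\le C\Psi/s$. Since $T_0\asymp\min\{T,\log s\}$, the theorem follows. ∎

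### A.4 Proof of Theorem 2

Let $\varepsilon_1=c\varepsilon$, with $c$ a small constant chosen last. Take $d\asymp\log(1/\varepsilon)$ such that $d\kappa^d/d!\le\varepsilon_1$. The hypotheses ensure that $1/s\le\varepsilon_1$ and $n_1q\ge d^2/\varepsilon_1^2$.

If $i\notin S$, then $y_i=0$ and the estimate is exact. Fix $i\in S$. We show that one batch estimates $V_i$ within $C\varepsilon_1\le\varepsilon$ with probability at least $3/4$. By Hoeffding's inequality the median then fails with probability at most $e^{-n_0/8}$, and a union bound over $S$ completes the proof.

**Step 1: the population system.** Let $\bar M=\mathbb EM_i(U)/(n_1q)$. By (3), $\mathbb Ey_i/(n_1q)=\bar MV_i$. By Lemma 1,
$$\int_0^{\tau'}\|x_t\|_1\,dt\le CL,\qquad\int_0^{\tau'}\|x_t\|\,dt\le C\sqrt L,\qquad\tau'\le C\log s. \tag{12}$$
The summands of $M_i(U)$ and $y_i$ are thus bounded, and they vanish unless $J\in S$. By Chebyshev's inequality, with probability at least $0.95$,
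$$\Big\|\frac{M_i(U)}{n_1q}-\bar M\Big\|+\Big\|\frac{y_i}{n_1q}-\bar MV_i\Big\|\le C\varepsilon_1. \tag{13}$$

**Step 2: invertibility.** Put
$$A_k=\frac1s\,\mathbb E\Big[1\{m\in\mathcal D_k\}\int_0^{\tau'}Y_i\|x_t\|_1\,dt\ \Big|\ J\in S\Big].$$
Condition on a live pair with $J\ne i$, and take $c_2$ small enough that $L\le L_*$. On $\mathcal G$ the $L$-th infection precedes both $\tau_D$ and $T$, because $T\ge D\log_2s$. Hence
$$\kappa\,\mathbb E\int_0^{\tau'}\|x_t\|_1\,dt\ge\mathbb E\int_0^{\tau'}R_t\,dt=\mathbb EZ(\tau')\ge\tfrac34(L-1).$$
Also $\mathbb P(t_i\le\tau')=\mathbb E\int_0^{\tau'}\lambda_i\,dt\le CL/s$. With (12), this gives
$$\mathbb E\int_0^{\tau'}Y_i\|x_t\|_1\,dt\ge\frac L{2\kappa}-\frac{CL^2}s\ge\frac L{4\kappa}$$
for a small enough constant $c_2$. By Assumption 2, $A_k\ge c$.

By (5), (12) and the bound $\mathbb E\Lambda\le C$ from Lemma 2,
$$\bar M_{kk}\ge(1-\theta)aA_k-\frac{C(\log s)^{r+1}}s,\qquad\sum_{k'\ne k}\bar M_{kk'}\le\theta\kappa A_k .$$
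So the nonnegative matrix $\bar M$ is diagonally dominant with margin $c$, and $\|\bar M^{-1}\|\le C$.

**Step 3: replacing $U$ by $\tilde U$.** If $U_j=0$, a cascade started at $j$ never spreads, so $\tilde U_j=0$. The $(k,k')$ entry of $[M_i(\tilde U)-M_i(U)]/(n_1q)$ therefore equals $g^\top(\tilde u_{k'}-u_{k'})$, where
$$g=\frac1{n_1qs}\sum_\nu1\{J^\nu\in S,\ m^\nu\in\mathcal D_k\}\,m^\nu_{k'}\int_0^{\tau'_\nu}Y_i^\nu x_t^\nu\,dt .$$
This vector is supported on $S$ and depends only on the second half. By (12) and Markov's inequality, with probability at least $0.95$ all $K^2$ such vectors satisfy $\|g\|\le C/\sqrt s$, and hence $\|g\|_1\le C$.

The argument for (9) shows that $\mathbb Emm^\top\succeq cI$. By Chebyshev's inequality, the first half satisfies $\sum_\nu m^\nu m^{\nu\top}\succeq cn_1I$ with probability at least $0.95$. Condition on the second half and on the topic vectors of the first half, and suppose that these two events occur. The sources in the first half are still independent with law $\pi$.

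Given $J=j$ and $m$, the variable $H(t_+)$ is exponential with rate $\rho=m^\top U_j'\le\kappa$, where $u'_{jk}=u_{jk}(1-v_{jk}/s)$. Expand $e^{-\rho y}$ to degree $d-1$ and use $\int|\psi|\le d$. This gives
$$\big|\mathbb E\psi(H(t_+))-\rho\big|=\rho\,\Big|\int_0^1\psi(y)e^{-\rho y}dy-1\Big|\le\frac{\kappa\,d\,\kappa^d}{d!}\le\kappa\varepsilon_1,\qquad\mathbb E\psi(H(t_+))^2\le\kappa d^2 .$$
It follows that $\|\mathbb E\tilde U_j-U_j\|\le C(\varepsilon_1+1/s)$ for every $j$. So $g^\top\tilde u_{k'}$ has bias at most $C\varepsilon_1$. By independence and Assumption 3,
$$\operatorname{Var}(g^\top\tilde u_{k'})\le\frac{Cd^2}{n_1}\sum_{j:\,U_j\ne0}\frac{g_j^2}{\pi_j}\le\frac{Cd^2s\|g\|^2}{n_1q}\le C\varepsilon_1^2 .$$
With conditional probability at least $0.95$, then, $\|M_i(\tilde U)-M_i(U)\|\le C\varepsilon_1n_1q$.

The four events hold together with probability at least $3/4$. When they hold and $\varepsilon_1$ is small, (13) and Step 2 give $\|M_i(\tilde U)^{-1}y_i-V_i\|\le C\varepsilon_1$. ∎

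### A.5 Proof of Theorem 3

We use networks whose $K$ topics have identical columns. The infection times then follow the one-topic model, whatever the value of $m$. Cascades with $J\notin S$ carry no information.

**The first bound.** For $A\subseteq S$ and $\epsilon\le1$, let $v_k=1_S$ and $u_k=1_S+\epsilon1_A$ for all $k$. These networks lie in $\mathcal P$. Let $\mathbb P_A$ be the law of the sample. By (1),
$$\sum_{j\in S}\mathrm{KL}(\mathbb P_A\,\|\,\mathbb P_{A\triangle\{j\}})\le nq\,\epsilon^2\,\mathcal I_A,\qquad\mathcal I_A=\mathbb E_A\Big[\int_0^T\Big(1-\frac{N_t}s\Big)\frac{\|x_t\|^2}{\|x_t\|_1}\,dt\ \Big|\ J\in S\Big].$$

We show that $\mathcal I_A\le C\min\{T,\log s\}$. In the one-topic model every source in $S$ is live, so by Lemma 2 each moment of $D_*$ is bounded by a constant.

Fix $t$, and let $l$ be the number of nodes infected before $t-1$. All other nodes satisfy $x_{t,j}^2\le x_{t,j}$, and $\|x_t\|_1\ge l$. Counting epochs shows that the node of rank $\ell\le l$ has age at most
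$$1+(t-\sigma_*)_++D_*\big(2+\log_2(l/\ell)\big).$$
Since $\sum_{\ell\le l}(2+\log_2(l/\ell))^{2r}\le Cl$, we obtain
$$\frac{\|x_t\|^2}{\|x_t\|_1}\le C\big(1+D_*+(t-\sigma_*)_+\big)^{2r}.$$

As $\sigma_*\le D_*\log_2s$, the times $t\le\sigma_*$ contribute at most $C\,\mathbb E(1+D_*)^{2r+1}\min\{T,\log s\}$ to $\mathcal I_A$. At time $\sigma_*+y$, every uninfected node of $S$ has hazard at least $L_*h(y)/s\ge c\,h(y)$. So
$$\mathbb E[1-N_{\sigma_*+y}/s\mid\mathcal F_{\sigma_*}]\le e^{-cH(y)} .$$
Since $D_*$ is $\mathcal F_{\sigma_*}$-measurable, the later times contribute at most $C\int_0^\infty\mathbb E(1+D_*+y)^{2r}e^{-cH(y)}dy\le C$. This proves the bound on $\mathcal I_A$.

Choose $\epsilon^2=cs/(s+nq\min\{T,\log s\})$, so that the sum of the divergences is at most $s/2$ for every $A$. We now follow Assouad's argument (Tsybakov, 2009, Chapter 2). For $A$ uniformly random and any estimator $\hat A$, the Pinsker and Jensen inequalities give
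$$\mathbb E|\hat A\triangle A|\ge\frac12\sum_{j\in S}\Big(1-\mathbb E\,\mathrm{TV}(\mathbb P_A,\mathbb P_{A\triangle\{j\}})\Big)\ge\frac s2\Big(1-\sqrt{\tfrac14}\Big)=\frac s4 .$$

The balanced factors $B_A$ have norm of order one, so
$$\frac{\epsilon^2|A\triangle A'|}s=\|\Theta_{1,A}-\Theta_{1,A'}\|^2\le C\,d^2(B_A,B_{A'}).$$
Given $\hat B$, let $B_{\hat A}$ be the nearest member of the family. Then $d(B_{\hat A},B_A)\le2d(\hat B,B_A)$, and hence $\mathbb E\,d^2(\hat B,B_A)\ge c\epsilon^2$.

**The second bound.** Take $u_k=1_S$, and let $\mathbb P_0$ correspond to $v_k=1_S$. Choose $\lfloor s/2\rfloor$ disjoint pairs in $S$. Under $\mathbb P_j$, the two nodes of pair $j$ have receptivities $1+3\varepsilon$ and $1-3\varepsilon$ in every topic, and all other receptivities are unchanged. These networks lie in $\mathcal P$, and any two of them differ by $3\varepsilon$ in some entry.

For a node $i$ of pair $j$, the intensities satisfy $(\lambda_i-\lambda_i^0)^2/\lambda_i^0=9\varepsilon^2\lambda_i^0\le18\varepsilon^2\lambda_i$. Also $\mathbb E_j\int_0^T\lambda_i\,dt=\mathbb E_jZ_i(T)\le q$. By (1), $\mathrm{KL}(\mathbb P_j\|\mathbb P_0)\le36nq\varepsilon^2$.

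An estimate with entrywise error at most $\varepsilon$ identifies $j$. By Fano's inequality, it fails for some $j$ with probability at least
$$1-\frac{36nq\varepsilon^2+\log2}{\log\lfloor s/2\rfloor}\ge\frac12 .\qquad∎$$
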